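# The Optimal Memory–Sample Tradeoff in Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that samples from an unknown distribution $p$ arrive one at a time, and that only $b$ bits can be remembered from one sample to the next. How many samples does it take to compete, in total variation, with the best of $n$ known distributions?

Aliakbarpour, Bun and Smith showed that at a fixed accuracy $O(n\log n/b)$ samples give a constant approximation factor. A lower bound of Shamir shows that $\Omega(n/b)$ samples are needed. We close this gap and determine the dependence on the accuracy $\epsilon$. Whenever $1/n\le\epsilon$ and $b\ge \mathsf{poly}(\log n,1/\epsilon)$, the sample complexity is

$$\Theta\Bigl(\frac{\log n}{\epsilon^2}+\frac{n\log(1/\epsilon)}{b\,\epsilon^2}\Bigr).$$

Moreover, (i) this many samples achieve approximation factor 2, or factor 3 by a proper learner, and these factors are optimal even with unlimited memory; and (ii) factor 2 cannot be achieved with $o(1/\epsilon)$ bits, whatever the number of samples.

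The algorithm builds on the geometric approach of Bousquet, Kane and Moran. The factor $\log(1/\epsilon)$ in the lower bound comes from measuring, at many time scales at once, what the memory retains about its recent input.

## 1 Introduction

In hypothesis selection a learner knows a class $\mathcal Q=\{q_1,\dots,q_n\}$ of distributions and receives independent samples from an arbitrary distribution $p$. It must output a distribution that is nearly as close to $p$ as the best member of $\mathcal Q$. With unlimited memory, both the best approximation factor and the best sample complexity are known. We ask what becomes of them when the learner cannot keep its data.

The question is information-theoretic. We charge for samples and for the bits carried between samples, and we do not charge for computation.

### 1.1 Why Memory?

Since $O(\log n/\epsilon^2)$ samples suffice, it may seem that the learner could simply store them. But the domain is arbitrary, and one sample can carry a separate piece of evidence about each of the $n$ hypotheses. A learner with $b\ll n$ bits must discard most of this evidence before it knows which part matters.

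The same model describes a communication constraint. Each user in a chain holds one sample and passes $b$ bits to the next user.

### 1.2 Can the Optimal Factor Survive?

A natural way to save memory is to select a winner from each small group of hypotheses and then compare the winners. Each such composition worsens the approximation factor.

Bousquet, Kane and Moran [6] obtain the optimal factor differently. They look for one distribution that is at least as close to *every* $q_i$ as $p$ is. This is a system of $n$ convex constraints, and their algorithm keeps a number for each of them. We show that a short list of constraints can stand in for the whole system. Maintaining the list costs no more, up to a constant, than finding $p$ when it is promised to lie in $\mathcal Q$.

### 1.3 Problem Definition

A *$b$-bit learner* with $s$ samples passes through states $M_0,\dots,M_s\in\{0,1\}^b$. The state $M_0$ is fixed. The state $M_t$ is a possibly randomized function of $t$, $M_{t-1}$ and the sample $X_t\sim p$. The output is a function of $M_s$. These functions may depend on $\mathcal Q$. Random bits that are to be reused must be kept in the state.

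Let $\mathsf{opt}=\min_i\mathsf{TV}(p,q_i)$. The learner has *factor $\alpha$ and accuracy $\epsilon$* if, for every $p$, its output $q$ satisfies

$$\mathsf{TV}(q,p)\le\alpha\cdot\mathsf{opt}+\epsilon$$

with probability at least $2/3$. It is *proper* if $q\in\mathcal Q$ always. The learner is given no information about $\mathsf{opt}$.

### 1.4 Previous Related Work

Yatracos [18] obtained factor 3 with $O(\log n/\epsilon^2)$ samples. Bousquet, Kane and Moran [6] proved that proper learners cannot do better and that improper learners reach factor 2. Factor 2 is optimal by a construction of Chan et al. [8]. Its sample complexity was reduced to nearly optimal in [5], and to optimal in [1, 13]. The latter two papers, and that of Zou [19], combine multiplicative weights with pointwise quantiles of the densities. We use this combination too, as well as the sparsification of the weights by sampling from [13]. All these algorithms keep at least $n$ numbers.

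Hypothesis selection with bounded memory was studied by Aliakbarpour, Bun and Smith [2]. At a fixed accuracy, and for $b$ roughly between $\log n$ and $n$, they achieve $b\cdot s=O(n\log n)$ with a constant factor larger than 3. Shamir's hide-and-seek problem [16] gives $b\cdot s=\Omega(n/\epsilon^2)$. This leaves open both the logarithmic gap and the best factor. Like theirs, our learner examines a sample $x$ only by comparing values $q_i(x)$ and $q_j(x)$. It uses more information about the known class $\mathcal Q$ than the probabilities of Scheffé sets, which suffice for theirs.

Several of our tools come from elsewhere:

- Solving a random subset of the constraints and then collecting the few violated ones is Clarkson's method for linear programming [9].
- Sleeping experts on dyadic intervals come from [10, 12].
- Pools of experts appear in memory-bounded online learning [14, 15, 17]. We cannot use those results as a black box, because our gains depend on the learner's own weights.
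- Elimination in stages is standard in best-arm identification [3, 11].
- Braverman, Garg and Woodruff [7] showed by a multiscale information argument that computing the majority of a stream costs a logarithmic number of bits per coin. Our Lemma 11 is in that spirit, and we give a direct martingale proof of it.

### 1.5 Main Results

Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Upper bound).** *Let $|\mathcal Q|=n$, let $1/n\le\epsilon\le1/2$, and let $b\ge(C\log n/\epsilon)^C$. There is a $b$-bit learner with factor 2, and a proper $b$-bit learner with factor 3, each of accuracy $\epsilon$, that use*

$$O\Bigl(\frac{\log n}{\epsilon^2}+\frac{n\log(1/\epsilon)}{b\,\epsilon^2}\Bigr)$$

*samples.*

We prove Theorem 1 in Section 3.

**Theorem 2 (Lower bound on samples).** *For $n\ge6$ and $\epsilon\le c$ there is a class $\mathcal Q$ of size $n$ on which every $b$-bit learner of accuracy $\epsilon$ needs*

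$$\Omega\Bigl(\frac{\log n}{\epsilon^2}+\frac{n\log(1/\epsilon)}{b\,\epsilon^2}\Bigr)$$

*samples. This holds for every $b$, for improper learners, and even if $p\in\mathcal Q$.*

**Theorem 3 (Lower bound on memory).** *For $1/n\le\epsilon\le c$ there is a class of size $n$ on which every learner with factor 2 and accuracy $\epsilon$ needs $b=\Omega(\log(2\epsilon n)/\epsilon)$ bits, however many samples it uses.*

We prove Theorems 2 and 3 in Section 4.

**Tightness of Theorem 1.** Theorem 2 applies to every approximation factor. So, in the range of Theorem 1, settling for a larger factor saves at most a constant multiple of the samples. Theorem 3 shows that for factor 2 a memory threshold polynomial in $1/\epsilon$ is unavoidable. We do not determine the exact threshold, and below our threshold we prove only the lower bounds.

**Proofs overview.** Every weighting of the hypotheses has a barycenter, which comes with one linear test per hypothesis. The test for $q_i$ bounds how much farther $q_i$ is from the barycenter than from $p$, and the weighted average of the tests is zero. Multiplicative weights can therefore satisfy any set of constraints that we can afford to follow.

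We follow a random subset. Barycenters have short descriptions, so only a few constraints outside this subset can be violated. A pass over the class finds them and adds them to a pool. The barycenters then change, and other constraints may become violated. However, only the constraint of the best hypothesis matters, and it needs to be caught only once. We make many coarse passes and few accurate ones, so that both the costs and the errors form geometric series.

For Theorem 2, the learner must find one biased coin among $n$. We show that, for each dyadic $\ell\le\Theta(\epsilon^{-1/2})$, its memory must on average hold a certain amount of information about the inputs read between $\ell$ and $2\ell$ steps earlier. These amounts add up over $\ell$. Theorem 3 uses hidden spikes, as in [6, 8], to force the output to identify about $1/\epsilon$ hypotheses at once.

### 1.6 Open Questions and Future Research

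- Can factor 3 be achieved at the rate of Theorem 1 with only $O(\log(n/\epsilon))$ bits? Theorem 3 does not apply to this factor.
- What is the least memory that allows factor 2?
- What is the optimal dependence on the failure probability?

## 2 Preliminaries

**Standard notation.** We write $\|\cdot\|$ for the $L_1$ norm, so $\mathsf{TV}(p,q)=\|p-q\|/2$. Logarithms and entropies are natural unless a base is shown. We fix an index $i^*$ with $\mathsf{TV}(p,q_{i^*})=\mathsf{opt}$.

### 2.1 Dominating the Target

The following observation from [6] is our starting point.

**Lemma 4.** *Suppose that $\|q-q_{i^*}\|\le\|p-q_{i^*}\|+\eta$. Then $\mathsf{TV}(q,p)\le2\,\mathsf{opt}+\eta/2$. If $q'$ is a member of $\mathcal Q$ nearest to $q$, then $\mathsf{TV}(q',p)\le3\,\mathsf{opt}+\eta$.*

*Proof.* The first claim is the triangle inequality through $q_{i^*}$. For the second, add $\mathsf{TV}(q',q)\le\mathsf{TV}(q_{i^*},q)\le\mathsf{opt}+\eta/2$. ∎

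**Reduction to a finite domain.** Take densities for the $q_i$ with respect to a common measure. Partition the domain into finitely many *cells*, according to the signs of all the differences $q_i(x)-q_j(x)$. Replacing each point by its cell does not increase $\|p-q_i\|$.

Let $r$ be a distribution on cells that lies between $\min_iq_i(B)$ and $\max_iq_i(B)$ on each cell $B$. The densities are totally ordered on $B$. Choose two consecutive ones whose masses enclose $r(B)$, and take their convex combination of mass $r(B)$. This lifts $r$ to the original domain. The difference between the lift and each $q_i$ has constant sign on every cell, so lifting preserves the distance to $q_i$.

It is therefore enough to establish the hypothesis of Lemma 4 on a finite domain, with an output between $\min_iq_i$ and $\max_iq_i$. We assume a finite domain until Section 4.

### 2.2 Barycenters and Gains

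In [6], the Minimax Theorem supplies one test function per hypothesis for any weighting of the class, and these functions are found by sorting the densities at each point. We need an explicit version.

**Lemma 5.** *For every tuple $A=(a_1,\dots,a_m)\in[n]^m$ with $m\ge2$, there are a distribution $\beta_A$ and functions $F_{A,1},\dots,F_{A,n}$ with values in $[-1,1]$ such that:*

1. $\min_jq_{a_j}\le\beta_A\le\max_jq_{a_j}$.
2. *$F_{A,i}(x)$ equals $1$ if $q_i(x)<\beta_A(x)$ and $-1$ if $q_i(x)>\beta_A(x)$. In case of equality its value does not depend on $i$.*
3. *$\frac1m\sum_jF_{A,a_j}(x)$ does not depend on $x$.*

*Proof.* Let $y_1(x)\le\dots\le y_m(x)$ be the sorted values $q_{a_j}(x)$. The total masses of $y_1,\dots,y_m$ are nondecreasing and have average 1. So for some $r<m$, a convex combination of $y_r$ and $y_{r+1}$ has mass 1. Call it $\beta_A$.

Fix $x$. Let $N_<$ and $N_=$ count the $j$ for which $q_{a_j}(x)$ is smaller than, respectively equal to, $\beta_A(x)$. Then $0\le r-N_<\le N_=$. Define the tie value to be $2(r-N_<)/N_=-1$ if $N_=>0$, and 0 otherwise. In both cases $\sum_jF_{A,a_j}(x)=2r-m$. ∎

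Define the *gain* of $i$ against $A$ by

$$g_i(A)=\sum_xF_{A,i}(x)\bigl(\beta_A(x)-p(x)\bigr)\in[-2,2].$$

By item 2,

$$\|\beta_A-q_i\|=\sum_xF_{A,i}(x)\bigl(\beta_A(x)-q_i(x)\bigr)\le g_i(A)+\|p-q_i\|.\tag{1}$$

Gains can be estimated. For $X\sim p$, the number $\sum_xF_{A,i}(x)\beta_A(x)-F_{A,i}(X)$ lies in $[-2,2]$ and has mean $g_i(A)$. Rounding it at random to $\pm2$, without changing the mean, gives what we call a *coin for $g_i(A)$*. One sample gives coins for any number of pairs $(i,A)$. These coins may be correlated, which will not matter.

Up to the end of Section 3 we assume that $\epsilon$ is below a small absolute constant, and we set $m=\lceil\epsilon^{-3}\rceil$.

**Lemma 6.** *If the entries of $A$ are drawn independently from a distribution $w$ on $[n]$, then $\mathbb E\sum_iw(i)g_i(A)\le\epsilon$.*

The proof is in Appendix A.

## 3 Upper Bound

Put $\lambda=\log n/\epsilon$, and recall that $n\ge1/\epsilon$. Since $\epsilon$ is small, constants can be absorbed into powers of $\lambda$. The algorithm has $T$ rounds, where

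$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad T=2^J\lceil40\log n/\epsilon\rceil=O(\log n/\epsilon^2).$$

For $1\le j\le J$, cut $[T]$ into $2^j$ equal consecutive pieces, called the *intervals of depth $j$*. There are fewer than $4n$ intervals in all. An interval $I$ of depth $j$ has *tolerance* $\gamma_I=(3/2)^j\epsilon$. Then

$$\epsilon\le\gamma_I\le\tfrac1{12},\qquad\gamma_I^2|I|=(9/8)^j\epsilon^2T\ge40\log n.\tag{2}$$

> **A factor 2 learner with bounded memory**
>
> 1. Draw a random set $R\subseteq[n]$ (Section 3.2). Start with an empty pool $P$.
> 2. For $t=1,\dots,T$:
>    - (a) Draw a tuple $A_t\in[n]^m$ from weights on $R\cup P$ (Section 3.1), and store it.
>    - (b) For each interval $I$ that ends at $t$, run the filter on $I$ (Section 3.3) and add its output to $P$.
> 3. Output $\bar q=\frac1T\sum_t\beta_{A_t}$.

Write $g_i(I)=\frac1{|I|}\sum_{t\in I}g_i(A_t)$. Call $i$ *heavy on $I$* if $g_i(I)>14\gamma_I$, and *light* otherwise. Call $i$ *active on $I$* if it belongs to $R\cup P$ when $I$ begins.

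We first analyze the algorithm with no cap on its resources. In Section 3.4 we show that it stays within its budget with high probability.

### 3.1 Keeping the Active Hypotheses Light

**Lemma 7.** *There is an absolute constant $c_0$ with the following property. If $b\ge\lambda^{c_0}$, step 2(a) has two implementations such that, for every nonempty $R$, with probability at least $0.98$ no index is both active and heavy on any interval. If $N$ is the final size of $R\cup P$, then:*

- *the* stored *implementation uses $T$ samples and $N\lambda^{c_0}$ bits;*
- *the* recomputed *implementation uses $\lambda^{c_0}(1+N/b)$ samples and $b/10+\lambda^{c_0}$ bits.*

*Proof.* In the stored implementation, let $y_{i,t}$ be a coin for $g_i(A_t)$, obtained from one fresh sample in round $t$. In the recomputed implementation, let $y_{i,t}=g_i(A_t)$.

Each pair $(i,I)$ has a value $Z_{i,I}$, initially 1. If $t\in I$ and $i$ is active on $I$, then round $t$ multiplies $Z_{i,I}$ by $\exp(\gamma_Iy_{i,t}-12\gamma_I^2)$. Otherwise the value is unchanged. At the start of round $t$, define the distribution

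$$w_t(i)\ \propto\sum_{I\ni t:\ i\text{ active on }I}\gamma_IZ_{i,I}.$$

We will draw the entries of $A_t$ independently from a distribution $\tilde w_t$ with $\|\tilde w_t-w_t\|\le\epsilon$.

*Drawing the tuple.* The stored implementation keeps the integer sums of the $y_{i,t}$ for the active pairs. It can therefore take $\tilde w_t=w_t$.

The recomputed implementation goes through $R\cup P$ in every round, in chunks of $b/\lambda^{O(1)}$ indices. For each chunk it uses fresh samples to estimate all $g_i(A_r)$, $r<t$, to within $\epsilon/(8T)$. By Hoeffding's inequality, $O(T^2\epsilon^{-2}\log(nT))=\lambda^{O(1)}$ samples per chunk make all the estimates in all rounds accurate with probability $0.99$.

Accurate estimates give each unnormalized weight within a factor $e^{\pm\epsilon/8}$. These weights lie between $e^{-O(T)}$ and $e^{O(T)}$, so rounding them to $O(T)$ bits keeps them within a factor $e^{\pm\epsilon/4}$. After normalization, $\|\tilde w_t-w_t\|\le e^{\epsilon/2}-1\le\epsilon$.

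The tuple is drawn by reservoir sampling. We keep $m$ slots and the running total of the weights. Each index replaces each slot independently, with probability equal to its weight divided by the updated total. Given all the estimates, the final slots are independent draws from $\tilde w_t$. The resource bounds follow.

*Bounding the gains.* In the recomputed implementation, stop the analysis just before the first round with an inaccurate estimate. Lemma 6 gives, conditionally on the past and on $\tilde w_t$,

$$\mathbb E\sum_iw_t(i)y_{i,t}\le\epsilon+2\|\tilde w_t-w_t\|\le3\epsilon.$$

For $|y|\le2$ and $\epsilon\le\gamma\le1/12$, the number $z=\gamma y-12\gamma^2$ has $|z|\le3\gamma$. Hence

$$e^z\le1+z+z^2\le1+\gamma(y-3\epsilon).$$

So round $t$ increases $\Phi=\sum_{i,I}Z_{i,I}$ by at most a positive multiple, fixed by the past, of $\sum_iw_t(i)(y_{i,t}-3\epsilon)$. Thus $\Phi$ is a supermartingale. It starts below $4n^2$, and so with probability $0.99$ it ends below $400n^2$. In that case (2) shows that every active pair satisfies

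$$\frac1{|I|}\sum_{t\in I}y_{i,t}\le12\gamma_I+\frac{\log(400n^2)}{\gamma_I|I|}\le13\gamma_I.$$

This finishes the recomputed case. In the stored case, by the Azuma–Hoeffding inequality, $g_i(I)$ exceeds the left side by more than $\gamma_I$ with probability at most $\exp(-\gamma_I^2|I|/8)\le n^{-5}$. A union bound over the fewer than $4n^2$ pairs completes the proof. ∎

### 3.2 Few Hypotheses Are Heavy

The tuples in an interval have a short description. As in Occam's razor [4], a random set therefore meets every large set of heavy indices that could ever arise.

**Lemma 8.** *There are a number $K=\lambda^{O(1)}$ and a random nonempty set $R$, described by $\lambda^{O(1)}$ bits, such that the following hold with probability at least $0.98$:*

1. $|R|\le1+n\lambda^{-2c_0}/10$.
2. *For every interval $I$ and every choice of the tuples $(A_t)_{t\in I}$, if at least $K$ indices are heavy on $I$, then one of them is in $R$.*

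*Proof.* Since $p$ is fixed, the set of heavy indices is determined by the depth and the tuples. So there are at most $Jn^{mT}$ possible sets. Put $D=\lceil\log_2(100Jn^{mT})\rceil=\lambda^{O(1)}$. Let $\rho=2^{-k}$ be the largest power of two with $\rho D\le\lambda^{-2c_0}/1000$, and put $K=2/\rho$.

Identify $[n]$ with a subset of $\mathbb F_2^{\lceil\log_2n\rceil}$, and draw $D$ independent uniformly random affine maps to $\mathbb F_2^k$. Let $R$ consist of the index 1 and all indices that some map sends to zero. Item 1 holds with probability $0.99$ by Markov's inequality.

For a single map, the events that the indices are sent to zero are pairwise independent and have probability $\rho$. By Chebyshev's inequality, its zero set misses a fixed set of at least $K$ indices with probability at most $1/(\rho K)=1/2$. All $D$ zero sets miss it with probability at most $2^{-D}$. A union bound gives item 2 with probability $0.99$. ∎

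Members of $R$ are active on every interval. So when the conclusions of Lemmas 7 and 8 both hold, every interval has fewer than $K$ heavy indices.

### 3.3 Finding the Heavy Hypotheses

Two factors of $\log n$ have to be avoided here. One would come from a union bound over the hypotheses, and the other from storing their names. We test in stages of increasing length, and we store the gaps between the surviving indices.

**Lemma 9.** *Suppose that $b\ge\lambda^C$ for a large enough $C$. There is a filter that, given the tuples of an interval $I$ of depth $j$, outputs a set of indices using $b/10+\lambda^{O(1)}$ bits of working memory, and has the following properties:*

1. *Each light index is output with probability at most $n^{-5}$.*
2. *Each index with $g_i(I)\ge16\gamma_I$ is output with probability at least $1-2e^{-10(j+1)}$.*
3. *If fewer than $K$ indices are heavy, the expected number of samples is*

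$$O\Bigl(\frac{j+1}{\gamma_I^2}\Bigl(\log n+\frac{n\log(1/\epsilon)}b\Bigr)\Bigr).$$

*Proof.* Choosing $t\in I$ uniformly and taking a coin for $g_i(A_t)$ gives a coin of mean $g_i(I)$. There are $H=\lceil\log_2\log n\rceil$ stages. At stage $h$ an index is tested with

$$N_h=\lceil40(j+1)2^h/\gamma_I^2\rceil$$

coins from fresh samples. It survives if their average exceeds $15\gamma_I$. The indices that survive all stages are output.

By Hoeffding's inequality, a light index survives stage $h$ with probability at most $\delta_h=\exp(-5(j+1)2^h)$. An index with $g_i(I)\ge16\gamma_I$ fails it with probability at most $\delta_h$. Items 1 and 2 follow from $\delta_H\le n^{-5}$ and $\sum_h\delta_h\le2e^{-10(j+1)}$.

*Scheduling the tests.* Each stage has a buffer, and indices enter each buffer in increasing order. An entry consists of a counter and the gap from the previous index that entered this stage. With a self-delimiting code it occupies

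$$2\log_2(\text{gap})+O(h+\log(1/\epsilon))$$

bits. Feed $1,\dots,n$ into the first buffer. When the entries in buffer $h$ occupy at least $b_h=b/(20h^2)$ bits, test them all on the same $N_h$ fresh samples. Then pass the survivors one by one to buffer $h+1$, which follows the same rule, and clear buffer $h$. At the end, flush the buffers in order.

Buffer $h$ needs $b_h+O(\log n)$ bits, including its bookkeeping. Since $\sum_hb_h<b/10$, the memory bound holds.

*Counting samples.* Suppose that $k$ light indices and fewer than $K$ heavy ones reach stage $h$. Their gaps sum to at most $n$. By concavity of the logarithm, the total length of their entries is

$$O\bigl(K\log n+k\log(n/k)+k(h+\log(1/\epsilon))\bigr)=O\bigl(K\log n+\sqrt{nk}\,(h+\log(1/\epsilon))\bigr).$$

The contribution of the term $K\log n$ is at most $b_h$ when $C$ is large. Also $\mathbb Ek\le n\delta_{h-1}$, where we set $\delta_0=1$. Every run of stage $h$ except the last clears at least $b_h$ bits. So the expected number of runs is at most

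$$2+O\Bigl(\frac nb\,h^2\sqrt{\delta_{h-1}}\,\bigl(h+\log(1/\epsilon)\bigr)\Bigr).$$

Multiply by $N_h$ and sum over $h$. Item 3 follows because $\sum_{h\le H}2^h=O(\log n)$ and $\sum_h2^hh^3\sqrt{\delta_{h-1}}=O(1)$. ∎

### 3.4 Proof of Theorem 1

Use the stored implementation if $b>n\lambda^{-c_0}$, and the recomputed one otherwise. Put

$$s^*=\epsilon^{-2}\bigl(\log n+n\log(1/\epsilon)/b\bigr).$$

With probability at least $0.9$, all of the following hold:

- (E1) The conclusions of Lemmas 7 and 8 hold.
- (E2) No filter outputs a light index.
- (E3) Every filter on an interval $I$ with $g_{i^*}(I)\ge16\gamma_I$ outputs $i^*$.
- (E4) The filters on intervals with fewer than $K$ heavy indices use $O(s^*)$ samples in total.

Indeed, (E1) fails with probability at most $0.04$. By Lemma 9, (E2) fails with probability at most $4n^2\cdot n^{-5}<0.01$, and (E3) with probability at most $\sum_j2^{j+1}e^{-10(j+1)}<0.01$. The expected number of samples in (E4) is at most

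$$O(s^*)\sum_j2^j(j+1)(4/9)^j=O(s^*).$$

So Markov's inequality gives (E4) with probability $0.99$. Assume these four events.

**Resources.** By (E1), every interval has fewer than $K$ heavy indices, so (E4) covers all the filters. By (E2), $|P|\le2^{J+1}K=\lambda^{O(1)}$. The pool, the tuples and the description of $R$ take $\lambda^{O(1)}$ bits, and

$$N\le n\lambda^{-2c_0}/10+\lambda^{O(1)}.$$

If $b>n\lambda^{-c_0}$, the stored implementation uses $b/10+\lambda^{O(1)}$ bits and $T=O(s^*)$ samples. If $b\le n\lambda^{-c_0}$, the recomputed implementation uses the same memory and $\lambda^{c_0}(1+N/b)=O(n/b)$ samples.

Thus, for large $C$, the algorithm stays within $b$ bits and $O(s^*)$ samples. We make it stop and output $q_1$ if it would ever exceed either budget.

**Accuracy.** Let $t_0$ be the round at whose end $i^*$ first enters the pool, or $t_0=T$ if it never does. Let $I_0$ be the interval of depth $J$ that ends at $t_0$. The complement of $I_0$ in $[T]$ is a disjoint union of intervals $I_1,\dots,I_J$, where $I_j$ has depth $j$.

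If $I_j$ precedes $I_0$, its filter did not output $i^*$, so $g_{i^*}(I_j)<16\gamma_{I_j}$ by (E3). If $I_j$ follows $I_0$, then $i^*$ is active on it, so $g_{i^*}(I_j)\le14\gamma_{I_j}$ by (E1). Therefore

$$\frac1T\sum_tg_{i^*}(A_t)\le2\cdot2^{-J}+\sum_{j=1}^J2^{-j}\cdot16(3/2)^j\epsilon\le50\epsilon.$$

By (1) and convexity, $\|\bar q-q_{i^*}\|\le\|p-q_{i^*}\|+50\epsilon$. Lemma 4 now gives factor 2 for $\bar q$, and factor 3 for the member of $\mathcal Q$ nearest to $\bar q$. Both outputs are functions of the stored tuples.

Finally, replace $\epsilon$ by a small constant multiple of it. If necessary, repeat hypotheses to restore $n\ge1/\epsilon$. This changes the bounds only by constants. ∎

## 4 Lower Bounds

### 4.1 The Number of Samples

We begin with a standard inequality. A centered random variable $U$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{zU}\le e^{z^2\sigma^2/2}$ for all real $z$.

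**Lemma 10.** *Let $U_1,\dots,U_n$ be independent, centered, $\sigma^2$-subgaussian functions of a random variable $X$. For every discrete random variable $M$,*

$$\sum_i\mathbb E\bigl[\mathbb E[U_i\mid M]^2\bigr]\le2\sigma^2I(X;M).$$

*Proof.* Let $d$ be the relative entropy of the law of $U_i$ given a value of $M$ with respect to its unconditional law. The Donsker–Varadhan inequality gives $z\,\mathbb E[U_i\mid M]\le d+z^2\sigma^2/2$ for all $z$. Hence $\mathbb E[U_i\mid M]^2\le2\sigma^2d$. Averaging $d$ over $M$ gives $I(U_i;M)$. By independence, $\sum_iI(U_i;M)\le I(X;M)$. ∎

For the coordinate sums of $L$ uniform sign vectors and a $b$-bit variable $M$, this gives the bound $2Lb$. The next lemma saves a factor of order $\log L$ when $M$ is computed in a stream. Here $|\cdot|$ is the Euclidean norm.

**Lemma 11.** *Let $L\ge2$. Suppose that a $b$-bit learner starts from a fixed state and reads independent uniform vectors $X_1,\dots,X_L\in\{\pm1\}^n$. Put $S=\sum_tX_t$. Then*

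$$\mathbb E\bigl|\mathbb E[S\mid M_L]\bigr|^2\le\frac{12Lb}{\log_2L}.$$

*Proof.* Set $X_t=0$ for $t\notin[L]$. Set $M_t=M_0$ for $t<0$ and $M_t=M_L$ for $t>L$. Let $\mathcal F_t$ be the history of inputs and states up to time $t$. Define

$$V=\mathbb E[S\mid M_L],\qquad V_t=\mathbb E[V\mid\mathcal F_t],\qquad Q=\mathbb E|V|^2=\mathbb E\langle V,S\rangle.$$

The martingale $V_t$ starts at zero and ends at $V$. By the Markov property, $V_t$ is a function of $M_t$.

Fix a power of two $\ell\le L$. For $t\in[3L]$, let $Y_t$ be the list of inputs at the times in $(t-2\ell,\,t-\ell]$, and let $\Sigma_t$ be their sum. Every input lies in exactly $\ell$ of these lists. The vector $\Sigma_t$ is centered, $\mathcal F_t$-measurable, and independent of $\mathcal F_{t-2\ell}$. Consequently,

$$\ell Q=\sum_t\mathbb E\langle V,\Sigma_t\rangle=\sum_t\mathbb E\bigl\langle V_t-V_{t-2\ell},\ \mathbb E[\Sigma_t\mid M_{t-2\ell},M_t]\bigr\rangle.\tag{3}$$

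Orthogonality of martingale increments gives $\sum_t\mathbb E|V_t-V_{t-2\ell}|^2\le2\ell Q$. Lemma 10, applied conditionally on $M_{t-2\ell}$, gives

$$\mathbb E\bigl|\mathbb E[\Sigma_t\mid M_{t-2\ell},M_t]\bigr|^2\le2\ell\,I(Y_t;M_t\mid M_{t-2\ell}).$$

Applying Cauchy–Schwarz to (3), we obtain

$$Q\le4\sum_{t=1}^{3L}I(Y_t;M_t\mid M_{t-2\ell})\le4\sum_{t=1}^{3L}\Bigl(H(M_t\mid M_{t-2\ell})-H(M_t\mid M_{t-\ell})\Bigr).$$

The second inequality holds because $H(M_t\mid M_{t-2\ell},Y_t)\ge H(M_t\mid\mathcal F_{t-\ell})=H(M_t\mid M_{t-\ell})$.

Now sum over all powers of two $\ell\le L$, of which there are at least $\log_2L$. For each $t$ the entropies telescope to at most $H(M_t)\le b$. Hence $Q\log_2L\le12Lb$. ∎

**Proof of Theorem 2.** We use Shamir's class [16]. Put $\theta=5\epsilon$ and

$$q_i(x)=2^{-n}(1+\theta x_i),\qquad x\in\{\pm1\}^n.$$

Distinct members are at total variation distance $\theta/2>2\epsilon$. So, by rounding its output to the nearest member, the learner identifies $i$ with probability at least $2/3$ when $p=q_i$.

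Each $q_i$ has relative entropy at most $\theta^2$ with respect to the uniform distribution. Fano's inequality therefore gives $s\theta^2\ge\frac23\log n-\log2$. This is the first term of the bound. For small $\epsilon$ it also shows that $s\ge L$, where $L=\lfloor\theta^{-1/2}\rfloor$.

Cut the stream into at most $2s/L$ blocks of length $L$, padding the last block with samples that the learner ignores. Let $\mathbb P_i$ be the law of the sequence of states at the block boundaries when $p=q_i$. Let $\mathbb P_0$ be this law when $p$ is uniform.

At least $n/2$ indices are output with probability at most $2/n\le1/3$ under $\mathbb P_0$. For each of them $\mathsf{TV}(\mathbb P_0,\mathbb P_i)\ge1/3$. By Pinsker's inequality,

$$\sum_i\mathsf{KL}(\mathbb P_0\,\|\,\mathbb P_i)\ge n/9.\tag{4}$$

We bound the left side by the chain rule. Fix a block and its initial state. Let $M$ be its final state, and take all expectations under uniform inputs. The likelihood ratio of the inputs of the block is

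$$\Lambda_i=\prod_{t=1}^L(1+\theta X_{t,i})=1+\theta S_i+W_i.$$

Here $\Lambda_i\ge1-\theta L\ge1/2$. The $W_i$ are independent and centered, and $|W_i|\le(\theta L)^2\le\theta$.

The likelihood ratio of $M$ is $\mathbb E[\Lambda_i\mid M]$, which has mean 1. Since $-\log y\le(1-y)+(1-y)^2$ for $y\ge1/2$, the block contributes to the left side of (4) at most

$$\sum_i\mathbb E\bigl[\mathbb E[\theta S_i+W_i\mid M]^2\bigr]\le2\theta^2\cdot\frac{12Lb}{\log_2L}+2\cdot2\theta^2b\le\frac{28\theta^2Lb}{\log_2L}.$$

We used Lemma 11 for the $S_i$ and Lemma 10 for the $W_i$. Summing over the blocks gives $n/9\le56\theta^2sb/\log_2L$. Since $\log L=\Omega(\log(1/\epsilon))$, this is the second term. ∎

### 4.2 The Amount of Memory

**Proof of Theorem 3.**

*Construction.* Let $d$ be the largest odd integer with $d\le1/(544\epsilon)$. Put

$$y=\frac1{8\sqrt d},\qquad k=\lceil16\sqrt d\,\rceil,\qquad a=\frac1{2k}.$$

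Then $2/k\le y$ and $2\epsilon\le ay$.

The domain consists of the pairs $(x,z)\in\{\pm1\}^n\times[0,1]$. Densities and expectations refer to the uniform measure. The hypotheses are $q_i=1+ax_i$.

For $A\subseteq[n]$ of size $d$, let $f_A=1+a\,\mathrm{Maj}_A(x)$, where $\mathrm{Maj}_A$ is the majority of the coordinates in $A$. Fix $j\in A$ and put $u=q_j-f_A$. By Khintchine's inequality, $\mathbb E[x_j\mathrm{Maj}_A]\ge1/(2\sqrt d)$. Hence $\|u\|\le a(1-4y)$.

For an integer $r\ge1$, define

$$p_r=q_j-k\,u\cdot\mathbf 1\{(rz\bmod1)<1/k\}.$$

This is a density, because $u$ has mean zero and $f_A-(k-1)u\ge a$. Also $\|p_r-q_j\|=\|u\|$.

*What the learner must output.* As $r\to\infty$, the indicator in $p_r$ tends to $1/k$ when integrated against any integrable function. This has two consequences.

First, the uniformly bounded densities $p_r^{\otimes s}$ tend to $f_A^{\otimes s}$ in the same sense. It suffices to check this on product functions, whose span is dense in $L_1$. Thus the law of the final state under $p_r$ tends to its law under $f_A$.

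Second, let $g$ be the density of the absolutely continuous part of a possible output. Discarding a singular part only decreases the $L_1$ distance to $p_r$. We have

$$\lim_r\|g-p_r\|=\Bigl(1-\frac1k\Bigr)\|g-q_j\|+\frac1k\|g-q_j+ku\|\ge(1-y)\|g-q_j\|+\|u\|.$$

Define $N(g)=\{i:\|g-q_i\|\le a(1-2y)\}$. If $j\notin N(g)$, this limit is strictly larger than

$$a(1-3y)+\|u\|\ge2\|u\|+2\epsilon.$$

So for large $r$ this output violates the factor 2 guarantee for the target $p_r$.

There are only finitely many possible outputs. It follows that, on samples from $f_A$, the output satisfies $j\in N(g)$ with probability at least $2/3$. This holds for every $j\in A$. Hence for every $A$, some possible output has $|N(g)\cap A|\ge2d/3$.

*Counting the outputs.* Let $h$ be $(g-1)/a$ clipped to $[-1,1]$. Then

$$\|g-q_i\|\ge a\,\mathbb E|h-x_i|=a\bigl(1-\mathbb E[hx_i]\bigr).$$

So $\mathbb E[hx_i]\ge2y$ for $i\in N(g)$, and Bessel's inequality gives $|N(g)|\le16d$. A fixed output therefore serves at most a fraction $2^d(16d/n)^{2d/3}$ of the sets $A$. There are at most $2^b$ outputs, so

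$$b\ge\frac{2d}3\log_2\frac n{16d}-d\ge\frac{2d}3\log_2(34\epsilon n)-d=\Omega\Bigl(\frac{\log(2\epsilon n)}\epsilon\Bigr).\qquad∎$$

## Appendix A. Proof of Lemma 6

For a point $x$, let $D_x$ be the Kolmogorov distance between the law of $q_i(x)$ for $i\sim w$ and the empirical law of $q_{a_1}(x),\dots,q_{a_m}(x)$.

By item 2 of Lemma 5, $F_{A,i}(x)$ is a nonincreasing function of $q_i(x)$ with values in $[-1,1]$. So $\sum_iw(i)F_{A,i}(x)$ is within $2D_x$ of the constant in item 3. That constant contributes nothing to the weighted gain, since $\beta_A$ and $p$ have the same total mass.

Put $\kappa=\epsilon/8$. Using $D_x\le1$ and $\beta_A\le\sum_jq_{a_j}$, we get

$$\sum_iw(i)g_i(A)\le2\sum_xD_x\bigl(p(x)+\beta_A(x)\bigr)\le4\kappa+2\sum_x\mathbf 1\{D_x>\kappa\}\Bigl(p(x)+\sum_jq_{a_j}(x)\Bigr).$$

Deleting one entry of $A$ changes $D_x$ by at most $1/m$. So, conditionally on any single $a_j$, the Dvoretzky–Kiefer–Wolfowitz inequality gives

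$$\Pr[D_x>\kappa\mid a_j]\le2\exp\bigl(-2(m-1)(\kappa-1/m)^2\bigr).$$

Taking expectations term by term,

$$\mathbb E\sum_iw(i)g_i(A)\le\frac\epsilon2+4(m+1)\exp\bigl(-2(m-1)(\kappa-1/m)^2\bigr).$$

Since $m=\lceil\epsilon^{-3}\rceil$, the last term is $O(\epsilon^{-3})e^{-\Omega(1/\epsilon)}$. This is at most $\epsilon/2$ for small $\epsilon$. ∎
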